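# Greening File Distribution on a Deadline: What Does Speed Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all upload and download capacities are equal, both the minimum time and the minimum energy needed to distribute $\beta$ blocks to $n$ clients are known. However, the known energy-optimal schemes take $\beta+n-1$ slots, while $\beta+\lfloor\log_2 n\rfloor$ slots suffice. In this paper we ask for the minimum energy under a deadline of $T$ slots. For identical clients and a server that consumes at least as much as a client, we determine it exactly for all $n$, $\beta$ and $T$. The optimal scheme also switches on every host only once, except for at most one client that is switched on twice. For hosts with arbitrary power consumption, we determine the minimum exactly whenever $n\le\beta$ or $T\le 2\beta-\log_2(n+1)$. Both results match a single lower bound, which is computed greedily.

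## I. Introduction

A host taking part in a file distribution consumes energy while it is on. Verma, Rizzo, Fernández Anta, Cuevas and Azcorra [1] modeled this cost by charging each host for every slot in which it uploads or downloads. For equal capacities and arbitrary powers, they found schemes of minimum energy. These schemes bring in the clients one at a time, so their duration grows linearly with the number of clients. The fastest schemes [4]–[8] need only a logarithmic number of slots beyond the time to upload the file once.

An operator usually has both concerns: an update must be complete by a given hour, and should otherwise cost as little as possible. It is remarked in [1] that the fastest scheme need not be the cheapest. To the best of our knowledge, the minimum energy as a function of the deadline has not been studied in this model.

In this paper we study that function, always for equal capacities. Our main contributions are the following:

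- We prove a lower bound valid for all deadlines and all powers.
- We attain it for all $n$, $\beta$ and feasible $T$ when the clients are identical and the server is no cheaper than a client. If all hosts consume $\Delta$ per slot and $T\ge\beta+\lceil\log_2 n\rceil$, the minimum energy is
$$\big(n\beta+\max\{n,\ \beta,\ n+2\beta-1-T\}\big)\Delta .$$
- We show that, in the same setting, the scheme is optimal up to one on/off cycle when switching has a cost.
- We attain the bound for arbitrary powers when $n\le\beta$ or $T\le2\beta-\log_2(n+1)$. For $n\le\beta$ this gives the whole trade-off between energy and time.

Section II describes the model. Section III presents the bound and the schemes, and Section IV gives numerical values. Section V discusses related work and Section VI concludes. The proofs are in the Appendix.

## II. System Model, Problem Definition and Assumptions

### A. System Model and Assumptions

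We use the model of [1] with download capacity equal to upload capacity. A server $S$ holds blocks $b_0,\dots,b_{\beta-1}$, which must reach clients $H_1,\dots,H_n$. Any two hosts can communicate, and time is divided into slots $1,2,\dots$. In a slot, each host can upload one block that it held at the start of the slot, and can simultaneously download one block.

A host is *active* in a slot if it uploads or downloads. An active slot costs $\Delta_S>0$ at the server and $\Delta_i>0$ at $H_i$, where $\Delta_1\le\dots\le\Delta_n$. Inactive hosts consume nothing. Switching on and off is free except in Corollary 2.

A *scheme* is a schedule of transfers after which every client has every block. We assume that no host is sent a block it already has, since deleting such a transfer never increases the energy.

### B. Problem

**Definition 1.** $E^*(T)$ is the minimum energy of a scheme that finishes within $T$ slots.

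We call $L=T-\beta+1$ the *lag*. A client needs $\beta$ slots to download the file, so it must receive its first block by slot $L$. The deadline is *feasible* if $n<2^L$, that is, if $T\ge\beta+\lfloor\log_2n\rfloor$. Schemes exist exactly for feasible deadlines [4]–[6]. This also follows from the proofs below.

### C. Costs

A *donation* is a slot in which a given host uploads without downloading. Let $w_S$ and $w_i$ count the donations of $S$ and $H_i$ in a scheme $z$. Every client downloads in exactly $\beta$ slots, so the energy of $z$ is

$$E(z)=\beta\sum_{i=1}^n\Delta_i+w_S\Delta_S+\sum_{i=1}^n w_i\Delta_i. \tag{1}$$

The problem is therefore to decide how many donations a deadline forces, and who can make them.

## III. Theoretical Analysis

### A. Lower Bound

For a feasible deadline, let $j=j(n,L)$ be the least nonnegative integer with

$$n\le 2^L-2^{L-1-j}. \tag{2}$$

Thus $j\le L-1$, and $j=0$ exactly when $T\ge\beta+\lceil\log_2 n\rceil$. Define

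$$\sigma=\beta+j,\qquad R=n-\min\{n,L,\sigma\},\qquad \kappa_i=L-\lceil\log_2(i+1)\rceil .$$

The *price list* is the multiset with $\max\{0,L-\sigma\}$ copies of $\Delta_S$ and $\kappa_i$ copies of $\Delta_i$ for each $i$.

**Theorem 1.** *For every feasible deadline and all powers, $E^*(T)\ge G(T)$, where*

$$G(T)=\beta\sum_{i=1}^n\Delta_i+\sigma\Delta_S+\big(\text{sum of the $R$ smallest entries of the price list}\big).$$

Three facts lie behind the bound. The server must upload its last block $j$ additional times for that block to reach everybody. The first $L$ slots must contain $n$ donations. Finally, a client can donate only after it has received a block, which limits how much of this work the cheapest clients can take. The proof is in Appendix A.

For $T\ge n+\beta-1$, the bound equals the unconstrained optimum found in [1].

### B. Optimal Distribution Schemes for Identical Clients

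The scheme has two stages. We first serve $n-R$ clients with no client donations, arranging for many of them to finish well before the deadline. We then repeatedly *split* a client that finishes early into two clients that share its job and finish one slot later. The two cooperate by a rule of Jia [7]. Each split adds one client and at most one donation.

Algorithm 1 describes the scheme for $\beta\ge2$. The case $\beta=1$ and the details of a split are in Appendix C.

> **Algorithm 1.** Let $\ell=\min\{\beta,L-j,n-j\}$. Take clients $P_1,\dots,P_j$ and $C_1,\dots,C_\ell$. Write $P_0=S$ and $Z=C_\ell$.
>
> 1. For $1\le i\le j$ and $0\le k<\beta$, client $P_i$ receives $b_k$ in slot $k+i$. The sender is $S$ if $k=\beta-1$, and $P_{i-1}$ otherwise.
> 2. For $0\le k<\beta$, block $b_k$ is sent in slot $k+j+1$. The sender is $S$ if $k=\beta-1$, and $P_j$ otherwise. The receiver is $Z$ if $k=0$, and $C_1$ otherwise.
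> 3. For $1\le i<\ell$ and $1\le k<\beta$, client $C_i$ sends $b_k$ to $C_{i+1}$ in slot $k+j+i+1$.
> 4. For $1\le i<\ell$, client $Z$ sends $b_0$ to $C_i$ in slot $\sigma+i$.
> 5. While there are fewer than $n$ clients, split one that finishes before slot $T$.

**Theorem 2.** *Suppose $\Delta_1=\dots=\Delta_n=\Delta\le\Delta_S$. For all $n$, $\beta$ and feasible $T$,*

$$E^*(T)=G(T)=(n\beta+R)\Delta+\sigma\Delta_S .$$

**Corollary 1.** *If all hosts consume $\Delta$ per slot, then for every feasible $T$,*

$$E^*(T)=\big(n\beta+\max\{n,\ \sigma,\ n+\sigma-L\}\big)\Delta .$$

*In particular:*

1. *If $\lceil\log_2n\rceil<\beta\le n$, the fastest energy-optimal scheme takes exactly $2\beta-1$ slots. If $\beta\ge n$, it takes exactly $n+\beta-1$ slots.*
2. *For $n\ge3$, one scheme can minimize both time and energy if and only if $n+2^{\beta-1}\le2^{\lfloor\log_2n\rfloor+1}$.*
3. *The minimum time can be reached with at most $(\min\{n,\beta\}-1)\Delta$ energy above the unconstrained optimum.*

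Now suppose that host $h$ also pays $c_h\ge0$ for each on/off cycle. It may avoid a cycle by staying on while idle, at some nonnegative cost.

**Corollary 2.** *Under the assumptions of Theorem 2, there is an optimal scheme in which every host is active during one interval of slots, except at most one client $Z$, which is active during two. With switching costs, this scheme is within $c_Z$ of the minimum energy for its deadline.*

The proofs of these three results are in Appendix C.

### C. Optimal Distribution Schemes for Heterogeneous Power Consumption

When powers differ, the donations must also be made by the right hosts, and splitting does not ensure this. We use a second construction, in which each client receives exactly one block during the first $L$ slots. These slots form a broadcast tree whose internal nodes are the server and the cheapest clients.

The difficulty is that this tree spreads the blocks very unevenly. One block may be held by half of the clients while many others have a single copy. We show that the tree can be chosen so that every client nevertheless downloads a new block in every remaining slot. No client then donates again.

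**Theorem 3.** *Let the powers be arbitrary and the deadline feasible. If $n\le\beta$ or $T\le2\beta-\log_2(n+1)$, then $E^*(T)=G(T)$.*

The proof is in Appendix D.

Some hypothesis is necessary. Take $\beta=1$, $n=8$ and $T=4$. Let three clients cost 1 per slot and all other hosts cost 2. The bound allows 9 units for the eight uploads, which would require one upload by the server and seven by the cheap clients. But with one server upload, the first three clients receive the block no earlier than slots 1, 2 and 3. Hence any three clients make at most six uploads.

## IV. Performance Evaluation

The table evaluates our formulas for $n=200$, the default population in [1], and $\beta=400$. The energy column is for equal powers. The last column applies to arbitrary powers: it gives the number of cheapest clients that make all client donations in the scheme of Theorem 3.

| Deadline $T$ | Server uploads $\sigma$ | Client donations $R$ | $E^*(T)/\Delta$ | Donating clients |
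|---|---|---|---|---|
| 407 (minimum) | 402 | 192 | 80,594 | 72 |
| 408 | 400 | 191 | 80,591 | 45 |
| 420 | 400 | 179 | 80,579 | 10 |
| 500 | 400 | 99 | 80,499 | 1 |
| 599 (as in [1]) | 400 | 0 | 80,400 | 0 |

Here the duration can be cut by 32% for 0.24% more energy. The gain is larger when there are fewer blocks. With $n=200$, $\beta=20$ and equal powers, the minimum energy $4200\Delta$ is reached in 39 slots, against 219 slots for the scheme of [1]. The minimum time of 27 slots costs $4214\Delta$.

## V. Related Work

**Energy efficiency in file distribution.** The closest work is [1], which proves that the optimum without a deadline is

$$\beta\Big(\Delta_S+\sum_i\Delta_i\Big)+\max\{0,n-\beta\}\min\{\Delta_S,\Delta_1\}.$$

We use its observation that a client's first download forces some host to upload without downloading. Our Lemma 3 extends its Algorithm 2. To our knowledge, the later versions [2] do not optimize under a deadline. Sucevic, Andrew and Nguyen [3] compare systems optimized for on-time and for download time, with optimal strategies for up to three peers and heuristics for larger systems.

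**Minimum distribution time.** The optimum $\beta+\lfloor\log_2n\rfloor$ is due to Kwon and Chwa [4] and to Bar-Noy, Kipnis and Schieber [5]. Other constructions were given by Mundinger, Weber and Weiss [6], Jia [7] and Träff [8]. These works do not minimize active slots.

Our lower bound uses their standard argument that the number of copies of a block at most doubles in a slot. Letting two hosts act as one, with each lacking one block of the other, is Jia's idea, and we restate it as Lemma 1. Träff also passes from a schedule for $p$ hosts to one for $2p$. Our doubling steps must in addition control the uploads of the server and the donations of each client.

## VI. Conclusions

For equal capacities, we have determined the minimum energy of file distribution under a deadline in two settings. The first is identical clients with a server that is no cheaper, for all parameters. The second is arbitrary powers, when $n\le\beta$ or $T\le2\beta-\log_2(n+1)$.

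Together with [1], this leaves open only the case of arbitrary powers with $n>\beta$ and $2\beta-\log_2(n+1)<T<n+\beta-1$. Theorem 1 holds there, but is not always tight.

## Appendix

### A. Proof of Theorem 1

Consider a scheme that finishes within $T$ slots.

*The server uploads at least $\sigma$ times.* Some block is first uploaded by $S$ in slot $\beta$ or later. A copy delivered in slot $t$ gives rise to at most $2^{T-t}$ client copies by the deadline, itself included. If $S$ uploads this block $i+1$ times, then

$$n\le\sum_{k=0}^{i}2^{T-\beta-k}=2^L-2^{L-1-i}.$$

So $i\ge j$. Every other block is uploaded by $S$ at least once, and hence $w_S\ge\sigma$.

*The first $L$ slots contain at least $n$ donations.* In each slot, equally many hosts upload and download. The number of donations therefore equals the number of hosts that download without uploading. A client receiving its first block is such a host, and all first blocks arrive by slot $L$. Writing $u_S$ and $u_i$ for the donations in these slots, we get $u_S+\sum_i u_i\ge n$.

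*The $i$-th largest of $u_1,\dots,u_n$ is at most $\kappa_i$.* At most $2^t-1$ clients hold a block after slot $t$. Among any $i$ clients, one therefore receives its first block in slot $\lceil\log_2(i+1)\rceil$ or later, and it can donate only afterwards.

Let $u_{(1)}\ge\dots\ge u_{(n)}$ be the sorted values, and put $u_0=\max\{0,u_S-\sigma\}$. Then $u_0\le\max\{0,L-\sigma\}$ and $w_S\ge\sigma+u_0$. By the rearrangement inequality,

$$w_S\Delta_S+\sum_{i\ge1} w_i\Delta_i\ \ge\ \sigma\Delta_S+\Big(u_0\Delta_S+\sum_{i\ge1} u_{(i)}\Delta_i\Big).$$

The expression in parentheses is the sum of a submultiset of the price list. Its number of entries is at least $n-\min\{u_S,\sigma\}\ge n-\min\{L,\sigma\}$, and so at least $R$. The theorem follows from (1). ∎

### B. Two Basic Steps

Two clients form a *pair* if each holds exactly one block that the other lacks, called its *private* block. The pair *holds* a block if either member does.

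**Lemma 1** (after Jia [7]). *In one slot, a pair can download a block $c$ that it does not hold and, if required, upload any block $a$ that it holds. Both members download in this slot, and they remain a pair. Moreover, given a block $b$ that the pair holds and is not required to upload, we can ensure that both members hold $b$ afterwards.*

*Proof.* Let $A$ be a member holding $a$, or either member if no upload is required. Let $B$ be the other. Member $A$ makes the required upload, while $B$ downloads $c$ and sends its private block to $A$. The private blocks are now $c$ and the old private block of $A$.

For the last claim, if $b$ is private, choose its holder as $B$. This is allowed because the other member has every block of the pair except $b$. ∎

**Lemma 2.** *Suppose each of $N$ clients lacks exactly one block, and no block is lacked by more than $N/2$ of them. Then they can all finish in one slot without the server.*

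*Proof.* Place the clients on a circle so that those lacking the same block are consecutive. Let $\mu\le N/2$ be the size of the largest such group. Two clients $\mu$ positions apart lie in different groups. So each client can send the missing block to the client $\mu$ positions ahead. ∎

### C. Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* We construct a scheme with $\sigma$ server uploads and at most $R$ client donations. Every price is at least $\Delta$, so Theorem 1 and (1) then give the result.

If $\beta=1$, let the server upload in slots $1,\dots,j+1$. Let each client upload in every slot after its download, until all clients are served. By (2) this takes at most $L=T$ slots. By Appendix A all $j+1$ server uploads occur, so the clients make $n-j-1=R$ uploads.

Now let $\beta\ge2$. We have $j<L$. Also $j<n$, because $j\ge1$ implies $n>2^{L-1}\ge L$. Hence $\ell\ge1$, and Steps 1–4 of Algorithm 1 use $j+\ell=n-R$ clients. Each client receives each block once, and sends a block only after receiving it. The slots used are as follows.

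| Host | Downloads | Uploads |
|---|---|---|
| $S$ | none | $[1,\ \sigma]$ |
| $P_i$ | $[i,\ \beta+i-1]$ | $[i+1,\ \beta+i-1]$ |
| $C_i$, $i<\ell$ | $[j+i+1,\ \sigma+i]$ | $[j+i+2,\ \sigma+i]$ |
| $Z$ | $\{j+1\}\cup[j+\ell+1,\ \sigma+\ell-1]$ | $[\sigma+1,\ \sigma+\ell-1]$ |

No host uploads twice or downloads twice in a slot. Since $\ell\le\beta$, no client donates. Since $\ell\le L-j$, all clients finish by slot $T$.

Let $f(V)$ be the last active slot of client $V$. Call $V$ *regular* if its downloads other than the first occupy consecutive slots ending at $f(V)$. All clients in the table are regular.

To split a regular client $V$, let $t$ be the slot of its second download, and add a client $V'$:

- Before slot $t$, nothing changes.
- In slot $t$, client $V'$ takes over the download, and $V$ makes its scheduled upload, if any. The two now form a pair holding exactly what $V$ used to hold.
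- In slots $t+1,\dots,f(V)$, the pair performs the transfers of $V$ by Lemma 1.
- In slot $f(V)+1$, the members exchange their private blocks.

Both clients are regular and finish one slot later than $V$ did. The only possible new donation is that of $V$ in slot $t$. Every other host uploads and downloads in the same slots as before.

A split preserves the Kraft sum $\sum_V2^{T-f(V)}$. Its initial value is

$$\sum_{i=1}^{j}2^{L-i}+\sum_{i=1}^{\ell-1}2^{L-1-j-i}+2^{L-j-\ell}=2^L-2^{L-1-j}\ge n .$$

While there are fewer than $n$ clients, some term exceeds 1, so some client finishes before slot $T$. Step 5 therefore succeeds, using $R$ splits. ∎

*Proof of Corollary 1.* The formula holds because $\sigma+R=\max\{n,\sigma,n+\sigma-L\}$. For large $T$ this maximum is $\max\{n,\beta\}$.

Reaching that value requires $L\ge\min\{n,\beta\}$. In both cases of claim 1, the lag $L=\min\{n,\beta\}$ is feasible and has $j=0$, so it suffices.

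For claim 2, the least feasible lag is $L=\lfloor\log_2n\rfloor+1$, which is less than $n$. The maximum then equals $\max\{n,\beta\}$ exactly when $\sigma\le L$. By (2), this is equivalent to $n\le2^L-2^{\beta-1}$.

For claim 3, $j<\min\{n,L\}$ shows that the maximum is at most $n+\beta-1$. ∎

*Proof of Corollary 2.* For $\beta=1$, every host is active during one interval. Let $\beta\ge2$. Call a client *continuous* if its active slots form an interval and it uploads in all of them except the first. In the table, every client other than $Z$ is continuous. Splitting a continuous client gives two continuous clients.

When splitting $Z$, give it the role $A$ of Lemma 1 whenever the pair has no required upload. The new client is then continuous. Client $Z$ uploads in its previous upload slots and in the new final slot, so its uploads still form an interval ending at $f(Z)$. Since $Z$ is regular, its active slots consist of its first download and one further interval.

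With switching costs, our scheme thus consumes at most $E^*(T)+\sum_hc_h+c_Z$. Every scheme meeting the deadline consumes at least $E^*(T)+\sum_hc_h$. ∎

### D. Proof of Theorem 3

Call the first $L$ slots the *opening*, and the remaining slots *rounds* $1,\dots,\beta-1$. A scheme is *saturated* if each client downloads exactly once in the opening and once in every round.

In a saturated scheme, the donations of a client are exactly its uploads in the opening. The *profile* is the multiset of these numbers, with zeros omitted. The *excess* is $w_S-\beta$. If the server uploads in a round, exactly one client does not upload in it. Otherwise all clients do.

Throughout this appendix $\rho=\beta-L\ge1$. Our recursive steps increase both $\beta$ and $L$ by one, so $\rho$ stays fixed.

#### 1) The base schemes

**Lemma 3.** *Let $L\ge2$ and $0\le e\le L-2$. There is a saturated scheme with $L+e$ clients and excess 0 in which one client donates $e$ times and the others never donate.*

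*Proof.* In the opening, the server sends $b_i$ to client $V_i$ in slot $i+1$, for $0\le i<L$. In slots $2,\dots,e+1$, client $V_0$ sends $b_0$ to $e$ further clients. Pair these with $V_1,\dots,V_e$. From now on each pair acts for its $V_i$ by Lemma 1.

Define

$$(\pi_1,\dots,\pi_{L-1})=(b_1,\dots,b_e,\ b_0,\ b_{e+1},\dots,b_{L-2}).$$

Let $y_0,y_1,\dots$ be the sequence $b_0,\dots,b_{\beta-1},\pi_1,\dots,\pi_{L-1}$. In each round $t\le\beta-2$, let $V_i$ receive $y_{i+t}$ from the following sender:

- If $i<L-1$, the sender is $V_{i+1}$, which received this block in the previous round or in the opening.
- If $i=L-1$ and $t\le\rho$, the sender is $S$.
- If $i=L-1$ and $t>\rho$, the sender is $V_0$. The block is $\pi_{t-\rho}\in\{b_0,\dots,b_{t-\rho}\}$, and $V_0$ holds $b_0,\dots,b_{t-1}$.

By the end of these rounds, $V_0$ lacks only $b_{\beta-1}$. For $i\ge1$, the blocks delivered to $V_i$ are $b_i,\dots,b_{\beta-1}$ and $\pi_1,\dots,\pi_{i-1}$. They are distinct. The one block not among them is $b_0$ if $i\le e+1$, and $b_{i-1}$ otherwise.

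So the pairs were never sent $b_0$, and Lemma 1 applied in every round. Each pair now holds the whole file, and its two members lack different blocks. The unpaired clients lack pairwise different blocks. Thus each block is lacked by at most $e+1\le(L+e)/2$ clients, and Lemma 2 supplies the last round. The server uploads $L+\rho=\beta$ times. ∎

#### 2) Doubling

Let $z$ be a saturated scheme with $n$ clients, lag $L\ge2$ and $\beta$ blocks. Let $\mathcal T$ be a schedule that spreads one block from a root to $m-1$ other hosts within $L$ slots.

A *doubling of $z$ by $\mathcal T$* is a saturated scheme with $n+m$ clients, lag $L+1$, one additional block $o$, and the same excess as $z$. Its opening is prescribed. In slot 1, the server sends $o$ to the root. In slots $2,\dots,L+1$, the $m$ new clients spread $o$ according to $\mathcal T$, while the server and the old clients run the opening of $z$.

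**Lemma 4.** *If $n/3\le m\le n$, a doubling exists.*

*Proof.* Pair each new client with a different old client. Run the $\beta-1$ rounds of $z$, with each pair acting for its old member by Lemma 1. In the first round, ensure that both members of each pair obtain $o$.

Every client now lacks one block. Block $o$ is lacked by the $n-m\le(n+m)/2$ unpaired clients. Any other block is lacked by at most one member of each pair, hence by at most $m\le(n+m)/2$ clients. Lemma 2 supplies the last round. ∎

We also need $m=n+1$, where the new block starts at more than half of the clients. For $1\le t\le\rho$, call $z$ *$t$-extensible* if there is a block $x$ with the following properties:

- **(E1)** The server uploads in rounds $1,\dots,\rho$. In every later round, some client uploads $x$.
- **(E2)** The client that does not upload in round $t$ holds $x$ at the start of that round.
- **(E3)** For each block $b\ne x$, some client neither uploads nor downloads $b$ in the last round.

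**Lemma 5.** *If $z$ is $t$-extensible and $m=n+1$, a doubling exists. If $t<\rho$, it can be chosen $(t+1)$-extensible.*

*Proof.* Set aside one new client $Y$. We first modify the rounds of $z$ so that $Y$ downloads a new block in each. At the start of round $s$, every old client holds $s$ old blocks and $Y$ holds $s-1$. Hence every old client has a block that $Y$ lacks.

- If some old client does not upload in the round, it sends $Y$ such a block. In round $t$ it sends $x$, unless $Y$ already has it.
- Otherwise, by (E1), the round is later than $\rho$ and contains a transfer of $x$ from a client $U$ to a client $V$. Replace it by two transfers: $U$ sends $Y$ a block it lacks, and $Y$ sends $x$ to $V$.

After these rounds, $Y$ lacks a single block $b\ne x$. By (E3), some old client $F$ neither uploads nor downloads $b$ in the last round of $z$. This remains true after the modification, since no added transfer carries $b$.

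Pair the other $n$ new clients with the old clients, and run the modified rounds by Lemma 1. In the last of them, ensure that both members of the pair of $F$ obtain $b$.

Each of the $2n+1$ clients now lacks one block. Block $b$ is lacked by $Y$ and at most $n-1$ others. Every other block is lacked by at most $n$ clients. Lemma 2 supplies the final round.

It remains to check extensibility, with the same $x$.

For (E1), the simulated rounds keep the server's uploads and a client upload of $x$ in each round after $\rho$. The last round of $z$ is such a round, as $L\ge2$. One member of a pair that downloaded $x$ in it still lacks $x$, so a client uploads $x$ in the new final round too.

For (E2), the client that does not upload in round $t+1\le\rho$ is $Y$, which holds $x$.

For (E3), the server is idle in the final round. The clients uploading a given block and those downloading it thus form disjoint sets of equal size. These cannot cover all $2n+1$ clients. ∎

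**Lemma 6.** *For $L\ge2$ there is a 1-extensible saturated scheme with $L$ clients and no client donations. Its excess is 0 if $L\ge3$, and 1 if $L=2$.*

*Proof.* Take Lemma 3 with $e=0$, and let $x=b_0$. For $1\le i<L$, client $V_i$ receives $x$ from a client in round $\beta-i$, which gives (E1). Client $V_0$ does not upload in round 1, which gives (E2).

In the last round all transferred blocks are different, so each involves only two clients. This gives (E3) if $L\ge3$. If $L=2$, let the server make the last upload of $V_1$ in its place. Then $V_1$ only downloads $x$ in that round, and (E3) holds. ∎

#### 3) The greedy profiles

For integers $K,r\ge0$ and $0\le e\le2^rK$, the triple $(K,r,e)$ describes the parameters

$$L=r+K+1,\qquad n=2^r(K+2)-1+e,$$

and a profile $\Pi(K,r,e)$. This profile has $2^{t-1}$ entries equal to $L-t$ for each $1\le t\le r$. If $e>0$, it also has $\lfloor e/K\rfloor$ entries equal to $K$ and one equal to $e\bmod K$.

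Its sum is $n-L$. Since $\kappa_i=L-t$ for $2^{t-1}\le i<2^t$, it is the result of filling the capacities $\kappa_1,\kappa_2,\dots$ in order until the total is $n-L$.

For $K\ge1$, the triples $(K,r,2^rK)$ and $(K-1,r+1,0)$ describe the same parameters and profile. Call a triple *reduced* if $e=0$ or $e<2^rK$. Every $(n,L)$ with $L\le n<2^L$ has a reduced triple.

Let $\mathcal T(K,r,e)$ be the following one-block schedule of $L$ slots. In the first $r+1$ slots, every host with the block uploads it. The $2^r$ hosts that have it after slot $r$ continue for the remaining $K$ slots. The $2^r$ hosts reached in slot $r+1$ make $e$ uploads in total, all but at most one of them making $0$ or $K$.

This schedule has $2^r(K+2)+e$ hosts. Its root uploads $L$ times, and the other hosts have profile $\Pi(K,r,e)$. Comparing entries gives the following.

**Observation 1.** *Let $K\ge1$ divide $e_1$ or $e_2$. A doubling of a scheme with the parameters and profile of $(K,r,e_1)$ by $\mathcal T(K,r,e_2)$ has the parameters and profile of $(K,r+1,e_1+e_2)$.*

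**Lemma 7.** *For every reduced triple with $\rho\ge\max\{1,r\}$, there is a saturated scheme with its parameters, with profile $\Pi(K,r,e)$, and with excess at most $j(n,L)$.*

*Proof.* We use induction on $L$, with $\rho$ fixed.

*Case 1: $K=0$.* Here $n=2^L-1$ and $j(n,L)=L-1$. Take the scheme of Appendix C. Slot $t$ contains at most $2^{t-1}$ transfers, and the opening must contain $2^L-1$ first downloads. So every host that can upload in the opening does so, and every such transfer is a first download. The scheme is therefore saturated and has the required profile. Its excess is $j(n,L)$.

*Case 2: $K\ge1$ and $r=0$.* Then $e\le K-1=L-2$, and Lemma 3 applies.

*Case 3: $K,r\ge1$ and $e=0$.* Start from Lemma 6 with lag $K+1$. Apply Lemma 5 with $\mathcal T(K,i,0)$ for $i=0,\dots,r-1$, which is possible because $r\le\rho$. Observation 1 gives the profile. The excess is 0 if $K\ge2$. If $K=1$ it is 1, and then $n=3\cdot2^r-1>2^{L-1}$, so $j(n,L)\ge1$.

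*Case 4: $K,r,e\ge1$.* Put

$$e_1=\begin{cases}\min\{e,\ 2^{r-1}K\}&\text{if }K\ge2,\\ \lfloor e/2\rfloor+1&\text{if }K=1,\end{cases}\qquad e_2=e-e_1 .$$

Since $e<2^rK$, we have $0\le e_2<e_1\le2^{r-1}K$. Also $K$ divides $e_1$ or $e_2$.

The triple $(K,r-1,e_1)$ has lag $L-1$, and its reduced form has middle coordinate at most $r$. By induction it has a scheme with $n_1=2^{r-1}(K+2)-1+e_1$ clients and excess at most $j(n_1,L-1)$.

The schedule $\mathcal T(K,r-1,e_2)$ has $m=2^{r-1}(K+2)+e_2$ hosts, and

$$m\le n_1<2^r(K+1)<2m .$$

Lemma 4 and Observation 1 give a scheme with the required profile. It remains to show that $j(n_1,L-1)\le j(n,L)$.

- If $K\ge3$, then $n_1<2^r(K+1)\le2^{L-2}$, so $j(n_1,L-1)=0$.
- If $K=2$ and $e=1$, then $n_1=2^{L-2}$, so again $j(n_1,L-1)=0$.
- If $K=2$ and $e\ge2$, then $n_1<3\cdot2^{L-3}$ and $n>2^{L-1}$. So $j(n_1,L-1)\le1\le j(n,L)$.
- If $K=1$, then $n_1=\lceil n/2\rceil$ and $n\le2^L-2$. So $j=j(n,L)\le L-2$, and the right side of (2) is even. Halving (2) gives $n_1\le2^{L-1}-2^{L-2-j}$, as required. ∎

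#### 4) Completing the proof

If $n\le L$, either hypothesis of Theorem 3 implies $n\le\beta$. Then $R=0$, and the scheme of Appendix C has energy $G(T)$.

Let $n>L$, so that $n\ge3$, and take the reduced triple of $(n,L)$. We check that $\rho\ge\max\{1,r\}$ under each hypothesis.

- If $n\le\beta$, then $\rho\ge n-L\ge1$. Also $n-L\ge r$, since the profile has at least $r$ positive entries.
- If $T\le2\beta-\log_2(n+1)$, then $\rho=2\beta-1-T\ge\log_2(n+1)-1$. This suffices because $n+1\ge\max\{4,2^{r+1}\}$.

Take the scheme of Lemma 7, and give $H_i$ the role with the $i$-th largest number of donations. Since $\sigma>L$, the price list has no server entries and $R=n-L$. The client donations thus cost exactly the sum of its $R$ smallest entries, and the server uploads at most $\sigma$ times. By (1) the energy is at most $G(T)$, and Theorem 1 gives equality. ∎
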